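# CONFORMING MESHES FOR PATTERN SEARCH ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern search methods for linearly constrained minimization keep their iterates on a lattice, and for this the constraint matrix is assumed to be rational. We determine when another set can take the place of the lattice. For a full-dimensional polytope in $\mathbf R^n$, a mesh of size $\Delta$ is a finite set closed under the feasible steps of patterns that conform to the boundary and have step length at most $\Delta$. We prove that meshes with $O(\Delta^{-n})$ points exist for arbitrarily small $\Delta$ if and only if the facet normals can be rescaled so that the linear dependencies at every vertex are defined over the algebraic numbers. In that case, which includes every simple polytope, the meshes can be uniformly separated and use finitely many directions. Otherwise every sufficiently fine mesh has at least a constant times $\Delta^{-n}(\log 1/\Delta)^{1/4}$ points.

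**Key words.** Pattern search, linear constraints, degeneracy, cut-and-project sets, sums of dilates.

**AMS subject classifications.** 90C56, 65K05, 52C23, 11B30

## 1. Introduction.

This paper concerns pattern search for the problem

$$\text{minimize } f(x)\quad\text{subject to } Ax\le b, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ and the feasible region $\Omega$ is a polytope with nonempty interior.

The methods of Lewis and Torczon [9] may accept any step that lowers $f$. Their convergence rests on two properties of the patterns. The directions conform to the nearby boundary, and the steps keep the iterates on a lattice, which offers only $O(\Delta^{-n})$ feasible points at step length $\Delta$. To obtain both properties at once, $A$ is assumed to be rational.

What the argument needs from the lattice is a small set of points that the search cannot leave. We call such a set a mesh, and we ask which polytopes have meshes as small as a lattice.

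The answer has two parts. First, the arithmetic of $A$ matters only through degeneracy: a nondegenerate polytope has such meshes whatever its coefficients. Second, in the degenerate case the dividing line falls between algebraic and transcendental numbers. The regular icosahedron has no conforming lattice, but it has meshes with $O(\Delta^{-3})$ points. The octahedron with vertices $\pm e_1,\pm e_2,-e_3,(0,t,1)$, where $0<t<1$, has them exactly when $t$ is algebraic. This is so even though each of its tangent cones is rational in suitable coordinates.

## 2. Background.

The rationality assumption of [9] is retained by Audet and Dennis [2] and in the lattice variant of Kolda, Lewis, and Torczon [7]. Audet [1] showed by example that the rationality of certain algorithmic parameters cannot simply be dropped.

One can also give up the mesh. Sufficient decrease handles arbitrary real constraints [7, 10], and adaptive direct search excludes trial points close to earlier ones [3]. Coope and Price [5] allow a grid to be replaced once the search on it has ended, an idea we use in Section 3.4. To our knowledge, the question of which feasible regions admit small conforming meshes has not been considered.

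The closest mathematical antecedent is a theorem of Konyagin and Łaba [8]. For a polygonal norm in the plane, a well-distributed set with only $O(R)$ distances below $R$ exists exactly when the sides have algebraic slopes in some coordinate system. As in their work, algebraic number theory supplies our examples and sums of dilates supply the obstruction. Our problem differs in that a direction is required only near the faces to which it belongs. The construction must therefore join arithmetically unrelated point sets, and the lower bound must carry information from one vertex to another. We use the cut-and-project sets of Meyer [11] and an inequality of Conlon and Lim [4].

Section 3 defines meshes, and Section 4 states the results. Section 5 collects the known theorems on which we rely, and Section 6 contains the proofs. Section 7 gives examples and Section 8 concludes. Two technical facts about polytopes are deferred to Section 9.

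**Notation.** Norms are Euclidean, $B(x,\delta)$ is a closed ball, and $a_i^T$ is row $i$ of $A$. For finite $X,Y\subset\mathbf R$, we write $|X|$ for cardinality, $X\pm Y$ for the set of sums or differences, and $\rho X=\{\rho e: e\in X\}$.

## 3. Meshes.

Suppose first that $A$ is rational. By [9], one can choose finitely many integral vectors, of norm at most $R$ say, from which all the required patterns can be assembled. If the steps are these vectors multiplied by $\Delta/R$, then a search that starts at $x_0$ stays in $\Omega\cap(x_0+(\Delta/R)\mathbf Z^n)$. This is the example we generalize.

### 3.1. The nearby boundary.

For $x\in\mathbf R^n$ and $\varepsilon\ge0$, put

$$\sigma_i(x)=\frac{b_i-a_i^Tx}{\|a_i\|},\qquad I(x,\varepsilon)=\{i:\sigma_i(x)\le\varepsilon\},\qquad I(x)=I(x,0).$$

As in [9], $K(x,\varepsilon)$ is the cone generated by the $a_i$ with $i\in I(x,\varepsilon)$, and its polar is

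$$K^\circ(x,\varepsilon)=\{d: a_i^Td\le0\text{ for } i\in I(x,\varepsilon)\}.$$

Thus $K^\circ(x,0)$ is the tangent cone at $x\in\Omega$. Directly from the definitions,

$$x\in\Omega,\quad s\in K^\circ(x,\varepsilon),\quad \|s\|\le\varepsilon\quad\Longrightarrow\quad x+s\in\Omega. \tag{3.1}$$

### 3.2. Conforming meshes.

**Definition 3.1.** A nonempty finite set $M\subset\Omega$ is a *mesh of size $\Delta$ and range $\varepsilon^*$* if every $x\in M$ has a finite set $\Gamma(x)$ of nonzero vectors of norm at most 1 such that

1. $\Gamma(x)$ includes generators for $K^\circ(x,\varepsilon)$ for every $0\le\varepsilon\le\varepsilon^*$;
2. $x+\Delta d\in M$ whenever $d\in\Gamma(x)$ and $x+\Delta d\in\Omega$.

The first condition is the geometric restriction of [9, Section 3.5.2]. The definition does not favor any way of selecting patterns. Take any rule that satisfies the first condition with vectors of norm at most 1, even a rule that depends on earlier steps. The points reachable from $x_0$ by its feasible steps at a fixed $\Delta$ form either an infinite set or a mesh.

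### 3.3. Dependencies among binding constraints.

A *binding circuit* is a nonzero $\lambda\in\mathbf R^m$ with $A^T\lambda=0$ whose support is minimal and is contained in $I(v)$ for some vertex $v$.

A *cycle* consists of indices $i_0,i_1,\dots,i_r=i_0$ and binding circuits $\lambda^1,\dots,\lambda^r$, where $i_{l-1}$ and $i_l$ are distinct members of the support of $\lambda^l$. Different circuits may belong to different vertices. The *ratio* of the cycle is

$$\rho=\prod_{l=1}^r\left(-\lambda^l_{i_{l-1}}\big/\lambda^l_{i_l}\right).$$

It is unchanged by rescaling the constraints and by linear changes of variables. Such products, formed from all circuits, appear in the study of scaling in linear programming [6].

**Proposition 3.2.** *The constraints can be multiplied by positive numbers so that every binding circuit is proportional to a vector of algebraic numbers if and only if every cycle has an algebraic ratio.*

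*Proof.* Necessity follows from the invariance of the ratio. For sufficiency, join two indices if they lie in the support of a common binding circuit, and take a spanning forest of this graph. Choose one such circuit for each edge of the forest. Working outward from the roots, scale the constraints so that this circuit has entries of equal magnitude at the two ends of its edge.

Now let $i\ne j$ lie in the support of any binding circuit $\lambda$. Returning from $j$ to $i$ through the forest gives a cycle with ratio $\pm\lambda_i/\lambda_j$. Hence $\lambda_i/\lambda_j$ is algebraic. □

### 3.4. Searching on a mesh.

Fix $\theta\in(0,1)$ and begin with a mesh of size $\Delta_0$ that contains $x_0$. For $k=0,1,\dots$, proceed as follows.

- (a) If $x_k+\Delta_kd$ is feasible and has a smaller objective value than $x_k$ for some $d\in\Gamma(x_k)$, let $x_{k+1}$ be any such point. Keep the mesh and set $\Delta_{k+1}=\Delta_k$.
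- (b) Otherwise the iteration is *unsuccessful*. Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$, and change to a mesh of size $\Delta_{k+1}$ that contains $x_k$.

This method uses simple decrease and never expands its step.

## 4. Main results.

**Hypothesis 0.** *The set $\Omega$ is bounded and has nonempty interior, and the inequalities in (1.1) define distinct facets.*

Under Hypothesis 0, the support of a binding circuit has between 3 and $n+1$ elements. The next hypothesis replaces the rationality of $A$.

**Hypothesis 1.** *The equivalent conditions of Proposition 3.2 hold.*

Hypothesis 1 holds if $A$ has algebraic entries. It also holds if $\Omega$ is simple, that is, if each vertex lies on exactly $n$ facets, since there are then no binding circuits.

**Theorem 4.1.** *Assume Hypotheses 0 and 1. There are $\varepsilon^*,\bar\Delta,c>0$ and a finite set $\mathbf\Gamma\subset\mathbf R^n$ with the following property. For every $x_0\in\Omega$ and $0<\Delta\le\bar\Delta$, there is a mesh $M\ni x_0$ of size $\Delta$ and range $\varepsilon^*$ such that*

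1. *$\Gamma(x)\subset\mathbf\Gamma$ for all $x\in M$;*
2. *distinct points of $M$ are at least $c\Delta$ apart, so that $|M|=O(\Delta^{-n})$.*

*If $\Omega$ is simple, one can also arrange that $|\Gamma(x)|\le2n$.*

The converse requires neither separation nor a finite set of directions.

**Theorem 4.2.** *Assume that Hypothesis 0 holds and Hypothesis 1 fails. For each $\varepsilon^*>0$ there are $c,\bar\Delta>0$ such that every mesh $M$ of size $\Delta\le\bar\Delta$ and range $\varepsilon^*$ satisfies*

$$|M|\ge c\,\Delta^{-n}\,(\log 1/\Delta)^{1/4}.$$

The two theorems together answer our question.

**Corollary 4.3.** *Under Hypothesis 0, meshes of some fixed positive range with $O(\Delta^{-n})$ points exist along a sequence $\Delta\to0$ if and only if Hypothesis 1 holds.*

**Corollary 4.4.** *Assume Hypotheses 0 and 1, and let $f$ be continuously differentiable near $\Omega$. Run the method of Section 3.4 on the meshes of Theorem 4.1, with $\Delta_0\le\bar\Delta$. Then $O(\Delta^{-n})$ iterations have $\Delta_k\ge\Delta$. There are infinitely many unsuccessful iterations, and every limit point of their iterates is a Karush-Kuhn-Tucker point of (1.1).*

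## 5. Results from the standard theory.

Let $\mathbb F\subset\mathbf R$ be a number field with ring of integers $\mathcal O$. For $y\in\mathbb F^m$, let $y^*$ list the images of $y$ under the embeddings of $\mathbb F$ in $\mathbf C$ other than the identity. If $\mathbb F=\mathbf Q$, this list is empty.

**Theorem 5.1.** *Let $V\subset\mathbf R^m$ be a subspace defined by equations over $\mathbb F$. Put $L=V\cap\mathcal O^m$, and let $V^*$ be the real span of $\{y^*:y\in L\}$. Then $\{(y,y^*):y\in L\}$ is a lattice of full rank in $V\times V^*$.*

For $V=\mathbf R$ this is Minkowski's embedding [12, Chapter I, Section 5]. The general case follows by choosing a basis of $V$ in $\mathcal O^m$.

We also need three facts about nonempty finite sets of real numbers. The first is Ruzsa's triangle inequality [13, Lemma 2.6].

**Lemma 5.2.** $|X-Z|\,|Y|\le|X-Y|\,|Y-Z|$.

The second is the Balog–Szemerédi–Gowers theorem [13, Theorem 2.29], combined with Lemma 5.2.

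**Theorem 5.3.** *There is an absolute constant $C$ with the following property. Let $Q\ge2$ and $N>0$. Suppose that $X,Y,Z$ have at most $QN$ elements each, and that $e+e'\in Z$ for at least $N^2/Q$ pairs $(e,e')\in X\times Y$. Then some $X'\subset X$ satisfies $|X'|\ge Q^{-C}N$ and $|X'-X'|\le Q^CN$.*

The third is due to Conlon and Lim [4].

**Theorem 5.4.** *There is an absolute constant $c>0$ such that $|X+\mu X|\ge \exp\big(c\sqrt{\log|X|}\big)\,|X|$ for every transcendental $\mu\in\mathbf R$.*

## 6. Proofs of the main results.

### 6.1. A point set in the space of constraint values.

Assume Hypotheses 0 and 1. Scale the constraints so that every binding circuit is proportional to a vector over one real number field $\mathbb F$. Put

$$V=\{y\in\mathbf R^m:\lambda^Ty=0\text{ for every binding circuit }\lambda\},\qquad L=V\cap\mathcal O^m .$$

The space $V$ contains the range of $A$ and may be larger. The dependencies among the constraints binding at a vertex $v$ are spanned by binding circuits, and these constraints have rank $n$. Hence there is a unique linear map $B_v:V\to\mathbf R^n$ with

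$$a_i^TB_vy=y_i\quad(i\in I(v)),\qquad\text{and so}\qquad B_vAx=x\quad(x\in\mathbf R^n). \tag{6.1}$$

We first find a subset of $L$ in which one can move while holding any given coordinates fixed.

**Proposition 6.1.** *There are $c_{6.1}>0$ and a set $P\subset L$, with $0\in P$ and $\{y^*:y\in P\}$ bounded, for which the following holds. Let $y\in P$, $z\in V$ and $S\subset\{1,\dots,m\}$, with $z_i=y_i$ for $i\in S$. Then some $y'\in P$ satisfies $y'_i=y_i$ for $i\in S$ and $\|y'-z\|\le c_{6.1}$.*

*Proof.* Apply Theorem 5.1 to each subspace $V_S=\{y\in V:y_i=0\text{ for }i\in S\}$. Let $c_{6.1}$ exceed the covering radii of all the resulting lattices, and let $W_S$ be the ball of radius $c_{6.1}$ about 0 in $V_S^*$. Define

$$P=\Big\{y\in L:\ y^*\in\sum_S W_S\Big\}.$$

Given $y$, $z$ and $S$, write $y^*=w+w_S$ with $w_S\in W_S$ and $w\in\sum_{S'\ne S}W_{S'}$. Choose $u\in L\cap V_S$ such that $(u,u^*)$ is within $c_{6.1}$ of $(z-y,-w_S)$. Then $w_S+u^*\in W_S$, so $y'=y+u$ belongs to $P$ and has the required properties. □

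Each map $B_v$ turns $P$ into a point set suited to the vertex $v$. We join these sets by a partition of unity. Take $\varepsilon_1$ from Proposition 9.1, and on $\Omega^+=\{p:\operatorname{dist}(p,\Omega)\le\varepsilon_1\}$ define

$$\psi_v(p)=\max\Big\{0,\ \min_{i\notin I(v)}\sigma_i(p)-\varepsilon_1\Big\},\qquad \phi_v=\psi_v\Big/\sum_{v'}\psi_{v'} .$$

The denominator is positive by Proposition 9.1, so each $\phi_v$ is Lipschitz on $\Omega^+$. Moreover,

$$\phi_v(p)>0\quad\Longrightarrow\quad I(p,\varepsilon_1)\subset I(v). \tag{6.2}$$

Fix $x_0\in\Omega$ and $\Delta>0$. A *label* consists of a point $p\in\Omega^+$ and one vector $y^v\in L$ for each vertex. With $y=\sum_vy^v$, these must satisfy

- (a) $y\in P$ and $\|y-A(p-x_0)/\Delta\|\le c_{6.1}$;
- (b) $y^v=0$ if $\phi_v(p)=0$;
- (c) $\|y^v-\phi_v(p)y\|\le R_1$ and $\|(y^v)^*\|\le R_1$.

The constant $R_1$ is chosen so that every pair $(p,y)$ satisfying (a) comes from a label. To see that this is possible, round each $\phi_v(p)(y,y^*)$ to a nearest point of the lattice in Theorem 5.1. Then add the bounded discrepancy in the sum to one term with $\phi_v(p)>0$. Since $y^*$ is bounded, $R_1$ does not depend on $x_0$ or $\Delta$.

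The *point carrying the label* is

$$x=x_0+\Delta\sum_vB_vy^v .$$

**Proposition 6.2.** *There are a constant $c_{6.2}>0$ and finite sets $D_R$, $R>0$, all independent of $x_0$ and $\Delta$, such that every labeled point $x$ satisfies*

1. *$\|x-p\|\le c_{6.2}\Delta$;*
2. *$a_i^T(x-x_0)=\Delta y_i$ for $i\in I(p,\varepsilon_1)$;*
3. *$(x'-x)/\Delta\in D_R$ for every labeled point $x'$ with $\|x'-x\|\le R\Delta$.*

*Proof.* By (a) and (c),

$$\Delta y^v=\phi_v(p)A(p-x_0)+O(\Delta). \tag{6.3}$$

Applying $B_v$ and summing gives the first assertion. The second follows from (b), (6.1) and (6.2).

For the third, the first assertion gives $\|p'-p\|\le(R+2c_{6.2})\Delta$. The map $p\mapsto\phi_v(p)A(p-x_0)$ is Lipschitz on $\Omega^+$, uniformly in $x_0\in\Omega$. So (6.3) bounds $y'^v-y^v$ in terms of $R$ alone, and (c) bounds its conjugates. By Theorem 5.1, only finitely many elements of $L$ satisfy such bounds. □

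### 6.2. The proofs of Theorem 4.1 and Corollary 4.4.

Let $M$ be the set of labeled points in $\Omega$. The label with $p=x_0$ and all $y^v=0$ shows that $x_0\in M$. Since $D_1$ is finite, distinct points of $M$ are at least a fixed multiple of $\Delta$ apart.

For each index set $J$ contained in some $I(v)$, fix a finite set $U_J$ of unit vectors that includes generators for every cone

$$\{d:a_i^Td\le0,\ i\in J'\},\qquad J'\subset J.$$

If $\Omega$ is simple, take the normalized basis dual to $\{a_i:i\in I(v)\}$ together with its negatives, so that $|U_J|=2n$. Let $\eta$ be small enough for Proposition 9.2 to apply to every $U_J$. Put $R=c_{6.2}/\eta$ and $\varepsilon^*=\varepsilon_1/2$, and suppose that $(R+c_{6.2})\Delta\le\varepsilon^*$.

Let $x\in M$, fix a label for it, and put $J=I(x,\varepsilon^*)$. Then $J\subset I(p,\varepsilon_1)$. Given $u\in U_J$, define

$$S=\{i\in J:a_i^Tu=0\},\qquad p'=x+R\Delta u,\qquad z=A(p'-x_0)/\Delta .$$

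We have $p'\in\Omega^+$ and $S\subset I(p',\varepsilon_1)$. By Proposition 6.2, $z_i=y_i$ for $i\in S$. Proposition 6.1 now supplies $y'\in P$ that agrees with $y$ on $S$ and is such that $(p',y')$ satisfies (a).

Extend this pair to a label, let $x'$ be the point carrying it, and put $d=(x'-x)/\Delta$. By Proposition 6.2,

$$\|d/R-u\|\le\eta,\qquad a_i^Td=y_i'-y_i=0\quad(i\in S),\qquad d\in D_{R+c_{6.2}} .$$

By Proposition 9.2, the vectors $d$ obtained from all $u\in U_J$ include generators for each $K^\circ(x,\varepsilon)$ with $\varepsilon\le\varepsilon^*$. If $x+\Delta d$ is feasible, it belongs to $M$.

Dividing the directions by $R+c_{6.2}$ exhibits $M$ as a mesh of size $(R+c_{6.2})\Delta$. This proves Theorem 4.1. □

For Corollary 4.4, note that simple decrease prevents a return to an earlier point. Hence there are at most $|M|$ iterations on a mesh $M$. Summing a geometric series gives the bound on the number of iterations, and it follows that $\Delta_k\to0$.

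The remainder is the usual limiting argument [2]. Let $x_k\to\hat x$ along unsuccessful iterations. Passing to a subsequence, we may assume that $\Gamma(x_k)$ is constant. For a sufficiently small $\varepsilon>0$ and all large $k$, we have $K^\circ(x_k,\varepsilon)=K^\circ(\hat x,0)$. Each generator $d\in\Gamma(x_k)$ of this cone gives a feasible step by (3.1), so $f(x_k+\Delta_kd)\ge f(x_k)$. In the limit, $\nabla f(\hat x)^Td\ge0$. □

### 6.3. An arbitrary mesh near the vertices.

From now on we assume Hypothesis 0 and normalize so that $\|a_i\|=1$. Let $M$ be any mesh of size $\Delta$ and range $\varepsilon^*$. All constants, including those implied by $O(\cdot)$, depend only on $\Omega$ and $\varepsilon^*$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Proposition 6.3.** *There are $\delta_0,c_0\in(0,1)$ and $C_0\ge1$ such that the following hold for $\Delta\le\delta\le\delta_0$ and every vertex $v$.*

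1. *$M$ meets $B(v,C_0\Delta)$.*
2. *Let $x\in M\cap B(v,\delta/2)$, let $G$ be a face of $K^\circ(v,0)$, and let $w\in G$ with $\|w\|\le c_0\delta$. Then $M\cap B(v,\delta)\cap(x+G)$ contains a point within $n\Delta$ of $x+w$.*
3. *If $v$ and $v'$ are vertices of facet $i$ and $x\in M\cap B(v,\delta)$, then some $x'\in M\cap B(v',C_0\delta)$ has $\sigma_i(x')=\sigma_i(x)$.*

*Proof.* Choose $0<\delta_1\le\min(\varepsilon^*,\varepsilon_1)$ such that $I(x,\delta_1)=I(v)$ for every vertex $v$ and every $x\in\Omega\cap B(v,\delta_1)$. We will take $\delta_0\le\delta_1$.

(1) Choose $g$ in the interior of $K(v,0)$ and outside every subspace spanned by fewer than $n$ rows of $A$. Let $x$ maximize $g^Tx$ over $M$. By (3.1), the generators of $K^\circ(x,\Delta)$ in $\Gamma(x)$ lead to points of $M$. Therefore $g\in K(x,\Delta)$.

By Proposition 9.1, $I(x,\Delta)\subset I(v')$ for some vertex $v'$. The choice of $g$ forces $v'=v$ and shows that $I(x,\Delta)$ contains $n$ independent constraints. Thus $\|x-v\|=O(\Delta)$.

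(2) A generating set for a pointed cone contains a vector on each extreme ray. So if $u$ is the unit direction of an edge leaving $v$, then (3.1) gives

$$x\in M\cap B(v,\delta_1)\quad\Longrightarrow\quad x+tu\in M\ \text{ for some } 0<t\le\Delta. \tag{6.4}$$

Since $M$ is finite, we can therefore advance along $u$ by any prescribed distance, falling short by at most $\Delta$, as long as we stay in $B(v,\delta_1)$.

Write $w=\sum_lt_lu_l$ with $t_l\ge0$, using at most $n$ unit edge directions of $G$. Because the tangent cone is pointed, $\sum_lt_l\le\|w\|/(2c_0)$ for a suitable $c_0$. Advance along these directions in turn.

(3) Suppose first that $[v,v']$ is an edge of facet $i$, with unit direction $u$ from $v$ to $v'$. Let $t\in[0,\|v'-v\|]$ be maximal with $x'=x+tu\in M$. Put $y=v+tu$, so that $\|x'-y\|\le\delta$.

If facet $l$ does not contain the edge, then $\sigma_l$ is affine, nonnegative and not identically zero on the edge. Hence there is $C'\ge1$ such that $\sigma_l(y)>2\delta$ for all such $l$ whenever $y$ is farther than $C'\delta$ from both endpoints.

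Suppose that $\|y-v'\|>C'\delta$. There are two cases.

- If $\|y-v\|>C'\delta$, then $I(x',\delta)$ consists exactly of the facets containing the edge. The largest subspace in $K^\circ(x',\delta)$ is then $\mathbf Ru$, so $\Gamma(x')$ contains a positive multiple of $u$. The corresponding step is feasible by (3.1).
- If $\|y-v\|\le C'\delta$, then (6.4) applies to $x'$, provided that $(C'+1)\delta\le\delta_1$.

In either case $t$ can be increased within its interval, a contradiction. Thus $x'\in B(v',(C'+1)\delta)$, and clearly $\sigma_i(x')=\sigma_i(x)$.

Any two vertices of a facet are joined by a path of boundedly many edges in that facet. Repeating the argument along the path proves the assertion, for suitable $C_0$ and $\delta_0$. □

**Corollary 6.4.** *There is $c_1\in(0,1)$ for which the following holds, with $h=\lceil c_1\delta/\Delta\rceil$. Let $\delta,v,x,G$ be as in part 2 of Proposition 6.3. Let $J\subset I(v)$ be a nonempty set such that the functionals $a_l^T$, $l\in J$, are independent on the span of $G$.*

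*Then $M\cap B(v,\delta)\cap(x+G)$ contains $h^{|J|}$ points with distinct vectors $(\sigma_l)_{l\in J}$. Among these points, no $\sigma_l$ with $l\in J$ takes the same value more than $h^{|J|-1}$ times.*

*Proof.* The image of $x+(G\cap B(0,c_0\delta))$ under $(\sigma_l)_{l\in J}$ contains a cube of side $c\delta$ with edges parallel to the axes. For small $c_1$, this cube contains a grid of spacing $3n\Delta$ with $h$ points on each side. By Proposition 6.3, each grid point is approximated, to within $n\Delta$ in every coordinate, by the image of a point of $M\cap B(v,\delta)\cap(x+G)$. □

Put $N=1/\Delta$ and $\kappa=\max(1,|M|\Delta^n)$, and define

$$E_i(\delta)=\{\sigma_i(x):x\in M\cap B(v,\delta)\text{ for some vertex $v$ of facet } i\},\qquad E_i=E_i(\delta_0/2).$$

Apply Corollary 6.4 with $\delta=\delta_0$, with $G$ the face on which $a_i^Tw=0$, and with $|J|=n-1$. It shows that $\sigma_i$ takes each value in $E_i$ at no fewer than $(c_1\delta_0N)^{n-1}$ mesh points. Hence

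$$|E_i|\le C_1\kappa N \tag{6.5}$$

for some constant $C_1\ge1$.

The next result is the main step. A binding circuit carries any subset of one $E_i$, dilated, into another. The size of the new set does not depend on the size of the old one.

**Proposition 6.5.** *Let $i\ne j$ lie in the support of a binding circuit $\lambda$. Suppose that $\Delta\le\delta$ and $2C_0\delta\le\delta'\le\delta_0/2$, and let $X\subset E_i(\delta)$ be nonempty. Then there is $Y\subset E_j(\delta')$, with $|Y|\ge c_1\delta'N/2$, that is covered by at most*

$$\frac N{|X|}\Big(\frac{C\kappa}{\delta'}\Big)^n$$

*translates of $-(\lambda_i/\lambda_j)X$.*

*Proof.* Let $S\subset I(v)$ be the support of $\lambda$, and put $k=|S|$. Since all the $\sigma_l$ with $l\in S$ vanish at $v$,

$$\sum_{l\in S}\lambda_l\sigma_l(x)=0\qquad\text{for all }x. \tag{6.6}$$

Choose $l_0\in S\setminus\{i,j\}$ and put $J=S\setminus\{i,l_0\}$. By the minimality of $S$, the functionals indexed by $J$ are independent on the nullspace of $a_i^T$. Let $h=\lceil c_1\delta'N\rceil$. We build $Y$ in rounds, starting from the empty set and stopping once $|Y|\ge h/2$.

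Suppose that $|Y|<h/2$. For each $e\in X$, part 3 of Proposition 6.3 gives a mesh point in $B(v,\delta'/2)$ with $\sigma_i=e$. Corollary 6.4, applied to the face $a_i^Tw=0$, then gives $h^{k-2}$ distinct vectors $(\sigma_l)_{l\in S}$ with $\sigma_i=e$. They come from mesh points in $B(v,\delta')$, and at least half of them have $\sigma_j\notin Y$.

Letting $e$ vary, we obtain at least $|X|h^{k-2}/2$ distinct solutions of (6.6) with

$$\sigma_i\in X,\qquad\sigma_j\in E_j(\delta')\setminus Y,\qquad\sigma_l\in E_l\quad(l\in S).$$

By (6.5), the coordinates other than $i$ and $j$ can be chosen in at most $(C_1\kappa N)^{k-2}$ ways. Since $k\le n+1$, some choice is shared by at least $|X|(c\delta'/\kappa)^{n-1}$ solutions. By (6.6), their $j$th coordinates are distinct and lie in a single translate of $-(\lambda_i/\lambda_j)X$. Add these coordinates to $Y$.

The number of rounds is at most $1+h\big/\big(|X|(c\delta'/\kappa)^{n-1}\big)$. Since $h=O(N)$ and $|X|\le C_1\kappa N$, this gives the stated bound. □

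### 6.4. The proof of Theorem 4.2.

Fix a cycle $i_0,\dots,i_r=i_0$ with transcendental ratio $\rho$. We will carry a set with few differences around this cycle many times. Define

$$c_2=c_1\delta_0/4,\qquad T=\lceil2C_1\kappa/c_2\rceil,\qquad \delta^{(s)}=(2C_0)^{r(s-T)}\,\delta_0/2\quad(0\le s\le T).$$

Then $T=O(\kappa)$ and $\delta^{(0)}\ge e^{-O(\kappa)}$. If $\delta^{(0)}<2C_0\Delta$, then $\log N=O(\kappa)$, which is stronger than what we need. So assume that $\delta^{(0)}\ge2C_0\Delta$.

*The initial set.* Let $\lambda$ be the first circuit of the cycle, with support $S\subset I(v)$ of size $k$. Put $i=i_0$ and $j=i_1$, and choose $l_0\in S\setminus\{i,j\}$. By Proposition 6.3, $M$ meets $B(v,\delta^{(0)}/2)$.

Apply Corollary 6.4 with $G=K^\circ(v,0)$ and $J=S\setminus\{l_0\}$. This gives at least $(c_1\delta^{(0)}N)^{k-1}$ solutions of (6.6) with $\sigma_l\in E_l(\delta^{(0)})$ for all $l\in S$. Fix the most frequent values of the $k-3$ coordinates outside $\{i,j,l_0\}$. By (6.5), there remain at least $e^{-O(\kappa)}N^2$ pairs $(e,e')\in E_i(\delta^{(0)})\times E_j$ for which $\lambda_ie+\lambda_je'$ lies in one translate of $-\lambda_{l_0}E_{l_0}$.

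Theorem 5.3, with $Q=e^{O(\kappa)}$, now yields $X_0\subset E_{i_0}(\delta^{(0)})$ such that

$$|X_0|\ge e^{-O(\kappa)}N,\qquad|X_0-X_0|\le e^{O(\kappa)}N. \tag{6.7}$$

*Passing around the cycle.* Given $X_{s-1}\subset E_{i_0}(\delta^{(s-1)})$, where $1\le s\le T$, apply Proposition 6.5 to the $r$ circuits in turn, multiplying the radius by $2C_0$ each time. Call the result $X_s\subset E_{i_0}(\delta^{(s)})$. Also repeat the last of these applications with the radius $\delta'=\delta_0/2$. This produces a second set

$$Y_s\subset E_{i_0},\qquad|Y_s|\ge c_2N .$$

Every set produced has at least $c_1\delta^{(0)}N/2\ge e^{-O(\kappa)}N$ elements. Each application therefore uses $e^{O(\kappa)}$ translates, uniformly in $s$. There are at most $rT=O(\kappa)$ applications between $X_0$ and $Y_s$. Consequently $Y_s$ is covered by $e^{O(\kappa^2)}$ translates of $\rho^sX_0$.

*Two of the sets overlap.* By (6.5) and the choice of $T$,

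$$\sum_{s<s'}|Y_s\cap Y_{s'}|\ge\sum_{s=1}^T|Y_s|-|E_{i_0}|\ge Tc_2N/2 .$$

Hence $|Y_s\cap Y_{s'}|\ge c_2N/T$ for some $s<s'$. It follows that a translate of $\rho^sX_0$ and a translate of $\rho^{s'}X_0$ meet in a set $W$ with $|W|\ge e^{-O(\kappa^2)}N$. Lemma 5.2 gives

$$|\rho^sX_0-\rho^{s'}X_0|\;|W|\le|\rho^sX_0-W|\;|W-\rho^{s'}X_0|\le|X_0-X_0|^2 .$$

Together with (6.7), this shows that

$$|X_0-\rho^{s'-s}X_0|\le e^{O(\kappa^2)}|X_0| .$$

The number $-\rho^{s'-s}$ is transcendental, so Theorem 5.4 implies that $\log|X_0|=O(\kappa^4)$. By (6.7), $\log N=O(\kappa^4)$.

For small $\Delta$ this forces $\kappa>1$, and hence $|M|\Delta^n=\kappa\ge c(\log1/\Delta)^{1/4}$. □

## 7. Comments on the results.

### 7.1. Meshes that are not lattices.

Suppose that a sufficiently fine mesh lies in a translate of a lattice. By Proposition 6.3 and (6.4), every edge of $\Omega$ is parallel to a lattice vector. In lattice coordinates, every facet then has a rational normal. So, up to a change of variables and scaling, the rationality assumption of [9] is exactly the condition for a conforming lattice.

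The regular pentagon has no such lattice, because four of its edge directions have an irrational cross-ratio. The same is true of the regular icosahedron, whose edges include those of a regular pentagon. Theorem 4.1 applies to both: the pentagon is simple, and the icosahedron is defined over $\mathbf Q(\sqrt5)$.

### 7.2. Two families of octahedra.

Start with the octahedron whose vertices are $\pm e_1,\pm e_2,\pm e_3$. Its four lower facets have normals $l_{\alpha\beta}=(\alpha,\beta,-1)$, where $\alpha,\beta=\pm1$.

If the top vertex is moved vertically to $(0,0,t)$ with $t>0$, the upper normals become $(\alpha,\beta,1/t)$. All binding circuits are then proportional to vectors with entries $0,\pm1$. Hypothesis 1 holds for every $t$, algebraic or not.

If instead the top vertex is moved sideways to $(0,t,1)$ with $0<t<1$, the upper normals become $u_{\alpha\beta}=(\alpha,\beta,1-\beta t)$. The dependencies at $e_1$ and at the top vertex are

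$$(2+t)(u_{++}-l_{++})-(2-t)(u_{+-}-l_{+-})=0,$$

$$u_{++}-u_{+-}-u_{-+}+u_{--}=0 .$$

Going from $u_{++}$ to $u_{+-}$ by the first and returning by the second gives a cycle with ratio $(2+t)/(2-t)$. Hypothesis 1 therefore holds exactly when $t$ is algebraic.

The tangent cone at each vertex is a cone over a quadrilateral, and so is linearly equivalent to the cone over a square. Thus Hypothesis 1 cannot be checked one vertex at a time.

### 7.3. Scope.

Theorem 4.2 bounds the size of a set closed under all feasible pattern steps. It is not a lower bound on the number of iterations in a particular run, and it does not restrict methods that dispense with a mesh. The construction in Theorem 4.1 assumes exact knowledge of the dependencies, and we have not tried to make its constants practical.

## 8. Conclusions.

For full-dimensional polytopes, we have identified the exact condition under which conforming patterns can be confined to $O(\Delta^{-n})$ points. After scaling, the dependencies among constraints that bind together must be algebraic. Nondegenerate polytopes satisfy this condition automatically. When it fails, every sufficiently fine mesh is larger by an unbounded factor. We do not know the true order of that factor, and we do not claim that the exponent $1/4$ is sharp.

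## 9. Appendix: two results on polytopes and cones.

**Proposition 9.1.** *Under Hypothesis 0, there is $\varepsilon_1>0$ such that every $p$ with $\operatorname{dist}(p,\Omega)\le\varepsilon_1$ satisfies $I(p,\varepsilon_1)\subset I(v)$ for some vertex $v$.*

*Proof.* Suppose not. Then some index set $J$, contained in no $I(v)$, satisfies $J\subset I(p_k,\varepsilon_k)$ along a sequence with $\operatorname{dist}(p_k,\Omega)\le\varepsilon_k\to0$. A limit point $p$ of this sequence is feasible and has $J\subset I(p)$. Any vertex $v$ of the smallest face containing $p$ then has $J\subset I(v)$, a contradiction. □

The second result says that generators can be perturbed, provided that their orthogonality to the constraint normals is preserved.

**Proposition 9.2.** *Let $U$ be a finite set of unit vectors that includes generators for $\{d:a_i^Td\le0,\ i\in J'\}$ for every $J'\subset J$. There is $\eta\in(0,1)$ with the following property. Replace each $u\in U$ by a vector $u'$ such that*

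$$\|u'-u\|\le\eta,\qquad a_i^Tu'=0\ \text{ whenever } i\in J\text{ and }a_i^Tu=0 .$$

*Then the new set also includes generators for all of these cones.*

*Proof.* It suffices to treat one such cone $K$. By [9, Corollary 10.2], there is $\Lambda\ge1$ such that every $w\in K$ can be written as

$$w=\sum_{u\in U\cap K}t_uu,\qquad t_u\ge0,\qquad\sum_u t_u\le\Lambda\|w\| .$$

Put $\zeta=1/(4\Lambda)$ and $e_u=u-(1-\zeta)u'$.

If $\eta\le\zeta$ is small enough, then both $u'$ and $e_u$ lie in $K$ for each $u\in U\cap K$. Indeed, a constraint of $K$ that vanishes at $u$ vanishes at both vectors. The remaining constraints hold strictly at $u$ and at $\zeta u$, which are within $\eta$ of $u'$ and $e_u$ respectively.

Since $\|e_u\|\le2\zeta$, we obtain

$$w=(1-\zeta)\sum_u t_uu'+w',\qquad w'\in K,\qquad\|w'\|\le\|w\|/2 .$$

Repeating the argument with $w'$ shows that $w$ lies in the closure of the cone generated by these $u'$. That cone is finitely generated, and hence closed. □

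## REFERENCES

[1] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optimization and Engineering, 5 (2004), pp. 101–122.

[2] C. Audet and J. E. Dennis, Jr., *Analysis of generalized pattern searches*, SIAM Journal on Optimization, 13 (2003), pp. 889–903.

[3] C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes, *Adaptive direct search for blackbox optimization*, arXiv:2507.23054.

[4] D. Conlon and J. Lim, *Sums of transcendental dilates*, Bulletin of the London Mathematical Society, 55 (2023), pp. 2400–2406.

[5] I. D. Coope and C. J. Price, *On the convergence of grid-based methods for unconstrained optimization*, SIAM Journal on Optimization, 11 (2001), pp. 859–869.

[6] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, Mathematical Programming, 204 (2024), pp. 135–206.

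[7] T. G. Kolda, R. M. Lewis, and V. Torczon, *Stationarity results for generating set search for linearly constrained optimization*, SIAM Journal on Optimization, 17 (2006), pp. 943–968.

[8] S. Konyagin and I. Łaba, *Distance sets of well-distributed planar sets for polygonal norms*, Israel Journal of Mathematics, 152 (2006), pp. 157–179.

[9] R. M. Lewis and V. Torczon, *Pattern search methods for linearly constrained minimization*, SIAM Journal on Optimization, 10 (2000), pp. 917–941.

[10] S. Lucidi, M. Sciandrone, and P. Tseng, *Objective-derivative-free methods for constrained optimization*, Mathematical Programming, 92 (2002), pp. 37–59.

[11] Y. Meyer, *Algebraic Numbers and Harmonic Analysis*, North-Holland, 1972.

[12] J. Neukirch, *Algebraic Number Theory*, Springer, 1999.

[13] T. Tao and V. H. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.
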